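# Regulating Algorithmic Inputs: Bans Versus Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laws that govern algorithmic inputs usually ban some inputs and leave the rest intact. Information design suggests that a regulator who cares about fairness should garble inputs instead. We show that when inputs are regulated one at a time and each is a weak binary signal, garbling adds almost nothing. Every such regulation is approximately replicated by one list of banned inputs, which is the same for all individuals and all decision problems. If no input changes any odds by more than a factor $1+\varepsilon$, and the inputs together carry $\mathcal I$ nats of information about the individual, the approximation error vanishes with $\varepsilon^2\mathcal I$, however many inputs there are. This threshold is sharp: when $\varepsilon^2\mathcal I$ is a large constant, noise can close a gap in group errors that no ban reduces at all. We then ask which inputs to ban. With a binary type, observed group identity and conditionally independent inputs, every designer does approximately best by banning the inputs that are relatively most informative about the better-off group, up to a cutoff.

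## 1 Introduction

In 1984, the Educational Testing Service settled a discrimination suit over an Illinois licensing exam. It agreed to avoid, where possible, questions on which Black and white candidates performed very differently (Linn and Drasgow, 1987). The remedy went through the inputs to a decision one at a time and either kept or dropped each of them. Rules on lending and hiring often take the same form.

Theory gives limited support to this practice. Liang, Lu and Mu (2022), henceforth LLM, study a designer who cares about fairness and accuracy, and who garbles the inputs of an agent who cares only about accuracy. With two actions and under weak conditions, garbling reaches the entire fairness-accuracy frontier. When group identity is available, no designer wants to ban a decision-relevant input.

But the garbling that LLM construct reads all of an individual's covariates and outputs a recommended action. A regulator who can do this is in effect running the algorithm. The policies that motivate their model, such as removing a criminal record or coarsening a test score, act on each input separately. Among policies of that kind, is anything lost by using only bans? And which inputs should be banned?

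We study a designer who may pass each of $n$ binary inputs through an arbitrary channel, independently across inputs. The numbers of actions and groups are unrestricted, and the agent's loss may differ from the designer's. Our main assumption is that each input is *weak*: it changes the odds between any two latent profiles of the individual by at most a factor $1+\varepsilon$. Single test questions, purchases and clicks are the examples we have in mind. Together the inputs may be very informative, and may even reveal type and group. We write $\mathcal I$ for the information they carry about the latent profile.

Our main result says that every such regulation is replicated by a ban when $\varepsilon^2\mathcal I$ is small. The ban induces nearly the same distribution of beliefs about type and group, so one list serves for all decision problems. The list is easy to find. For each input, compute the share of its variance that survives the garbling, and permit the input with that probability. The draw is made once, for the whole population. It uses only the marginal frequency of each input, and requires no knowledge of how inputs relate to types or groups.

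Our second result says that the condition is sharp. When $\varepsilon^2\mathcal I$ is a large constant, there are populations in which every ban leaves a gap of $1/4$ between the groups' error rates, while noise removes almost all of it at almost no cost to the worse-off group. Noise can also beat bans when inputs are rare but revealing.

We then ask which inputs to ban. Suppose the type is binary, the agent observes group identity, and inputs are independent given type and group. Rank the inputs by the ratio of their informativeness for the better-off group to their informativeness for the other. Up to a vanishing error, every regulation is weakly dominated by a ban on the top of this ranking, so designers disagree only about the cutoff. The conclusion that an informative input should never be banned therefore depends on garblings that combine inputs or condition on group identity.

### 1.1 Related Literature

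We build on LLM and its later version (Liang, Lu, Mu and Okumura, 2024), which cast input regulation as information design (Kamenica and Gentzkow, 2011). Doval and Smolin (2024) characterize the welfare profiles attainable with unrestricted signals. Garg, Li and Monachou (2021) study the consequences of dropping a test. These papers either allow all garblings or take the ban as the given instrument. We derive bans as approximately optimal within a large class of instruments.

Second, our constraint is that of decentralized persuasion. Mirzavand Boroujeni, Iyer and Cooper (2025), Arieli, Gradwohl and Zeng (2026), and Jia, Wang and Xu (2026) bound how much a sender loses when sources signal independently. We ask a different question, namely what form the best independent signals take, and we describe all the belief distributions they can induce.

Third, it is an old idea that weak observations matter only through their Fisher information. For a fixed finite set of latent profiles, a qualitative form of Theorem 1 can be deduced from the Gaussian limit theory of Le Cam (1986); see also Le Cam and Yang (1988). Lemma A.4 is a case of that theory. In high dimensions the idea is known as channel universality (Lesieur, Krzakala and Zdeborová, 2015; Deshpande, Abbe and Montanari, 2015; Krzakala, Xu and Zdeborová, 2016; Zou and Reeves, 2026). That literature mainly compares normalized quantities, such as mutual information per variable, and the standard Lindeberg replacement argument incurs an error of order $n\varepsilon^3$. Our bound concerns the distribution of beliefs, does not involve $n$, is uniform over channels and latent structures, and holds up to the point where universality fails.

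Finally, we borrow several tools. Comparisons of general channels with erasure channels appear in Polyanskiy and Wu (2017). The observation that a slight rescaling of data is hard to detect is used in sample amplification (Axelrod et al., 2020). Theorem 2 uses random coding and soft covering (Shannon, 1948; Wyner, 1975; Cuff, 2013).

## 2 Framework

### 2.1 Setup and Notation

Each individual has a *type* $Y\in\mathcal Y$ and a *group* $G\in\mathcal G$, where both sets are finite. Write $W=(Y,G)$, $m=|\mathcal Y||\mathcal G|$ and $p_g=\mathbb P(G=g)>0$. The individual has *inputs* $X=(X_1,\dots,X_n)\in\{0,1\}^n$, with frequencies $\pi_i=\mathbb P(X_i=1)\in(0,1)$. The agent also observes a finite-valued covariate $Z$, which we hold fixed. It may be constant, or it may include group identity.

**Definition 1.** A *separate regulation* is a vector $T=(T_1,\dots,T_n)$ of finite-valued signals, drawn independently given $X$, with $T_i\sim K_i(\cdot\mid X_i)$ for some channel $K_i$. It is a *ban* if there is a *permitted set* $S$ such that $T_i=X_i$ for $i\in S$ and $T_i$ is constant otherwise. We identify a ban with its permitted set.

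The agent observes $(Z,T)$ and forms the belief
$$\mu^T=\mathbb P(W=\cdot\mid Z,T).$$
He chooses an action $a$ from a compact metric space $\mathcal A$ to minimize the expectation of a continuous loss $\ell^A(a,Y,G)$. The designer uses a continuous loss $\ell(a,Y)$, and cares about the *group errors*
$$e_g=\mathbb E[\ell(a,Y)\mid G=g].$$
As in LLM, the leading case is an *accuracy-minded* agent, who minimizes $\sum_g\alpha_ge_g$. We take all weights $\alpha_g$ to be positive.

A regulation *implements* an error vector if some optimal response of the agent produces it. Let $\mathcal E^{\rm sep}$ and $\mathcal E^{\rm ban}$ be the sets of error vectors implemented by separate regulations and by bans. Clearly $\mathcal E^{\rm ban}\subseteq\mathcal E^{\rm sep}$.

We also compare regulations without reference to a decision problem. Let $d(T,T')$ be the minimum of $\mathbb E\|\mu^T-\mu^{T'}\|_1$ over all couplings of the two beliefs. This is the Wasserstein distance between their distributions.

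### 2.2 Key Property: Weak Inputs

**Definition 2.** The inputs are *$\varepsilon$-weak* if there is a finite-valued *latent profile* $\Theta$, which determines $(W,Z)$, such that the inputs are independent given $\Theta$ and
$$\mathbb P(X_i=x\mid\Theta=\theta)\le(1+\varepsilon)\,\mathbb P(X_i=x\mid\Theta=\theta')\qquad\text{for all } i,x,\theta,\theta'.$$
Their *information content* is the mutual information $\mathcal I=I(\Theta;X\mid Z)$.

Throughout, $0<\varepsilon\le1/3$, every profile has positive probability, and logarithms are natural. We always have
$$\mathcal I\le\min\{H(\Theta),\ n\varepsilon^2\},$$
where $H$ denotes entropy. The second bound holds because each input contributes at most $\varepsilon^2$; see (A.1).

*Example 1 (Latent Traits).* Answers to a questionnaire depend on $W$ and on $k$ unobserved traits, each with $L$ levels, and $Z$ is constant. Then $\mathcal I\le\log m+k\log L$, however many questions there are. The traits may be arbitrarily correlated with type and group, and may interact arbitrarily in determining the answers.

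*Example 2 (Unrestricted Profiles).* With no restriction on $\Theta$, we still have $\varepsilon^2\mathcal I\le n\varepsilon^4$. It takes on the order of $\varepsilon^{-2}$ inputs to move beliefs appreciably, so $\varepsilon^2\mathcal I$ remains small far beyond that point.

## 3 Bans Versus Noise

Section 3.1 shows that bans replicate separate regulations when $\varepsilon^2\mathcal I$ is small. Section 3.2 shows that this can fail otherwise.

### 3.1 Replicating a Regulation with a Ban

Given a separate regulation $T$, define the *retention rate* of input $i$ by
$$q_i=\frac{\operatorname{Var}(\mathbb E[X_i\mid T_i])}{\operatorname{Var}(X_i)}\in[0,1].$$
For a function $\varphi$ that is three times continuously differentiable near the belief simplex, let $\|\varphi\|$ be the largest absolute value, on the simplex, of $\varphi$ and of its first three derivatives along Euclidean unit vectors.

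**Theorem 1 (Bans Suffice).** *Suppose the inputs are $\varepsilon$-weak with information content $\mathcal I$, and let $T$ be any separate regulation. Draw a permitted set $S$ by including each input $i$ independently with probability $q_i$. Then:*

*(a) There is an absolute constant $C$ such that, for every $\varphi$,*
$$\mathbb E_S\left|\,\mathbb E\varphi(\mu^T)-\mathbb E\varphi(\mu^S)\right|\le C\,\|\varphi\|\,\varepsilon\sqrt{\mathcal I}.$$

*(b) There is a constant $C_m$, depending only on $m$, such that*
$$\mathbb E_S\,d(T,S)\le C_m\big(\varepsilon\sqrt{\mathcal I}\big)^{1/(m+4)}.$$

The inner expectations in (a) are over individuals, with $S$ fixed. Part (b) thus provides a deterministic ban, common to everyone, that induces nearly the same distribution of beliefs as $T$.

To see why, fix the agent's other information and consider one binary input. However it is garbled, it moves his belief along the same line. The channel determines only the distribution of the step. Because steps are small, what matters is their variance, and revealing the input with probability $q_i$ matches this variance up to a factor $1+O(\varepsilon)$.

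Adding these discrepancies across inputs would give a bound of order $n\varepsilon^3$. We avoid the sum by first weakening each garbled input by a fraction $3\varepsilon$. For a strongly convex $\varphi$, replacing a weakened input by a randomly revealed one is then always an improvement, so no errors accumulate. The weakening itself is hard to detect: if we shrink half of the inputs toward their predictions from the other half, it costs only $O(\varepsilon^2\mathcal I)$ in relative entropy. Finally, no single input matters much, so one draw of $S$ performs like the average draw.

The theorem implies that bans achieve nearly every attainable combination of fairness and accuracy.

**Corollary 1.** *Fix the sets $\mathcal Y,\mathcal G,\mathcal A$, the group shares and the losses. Consider any sequence of populations with $\varepsilon\to0$ and $\varepsilon^2\mathcal I\to0$. The Hausdorff distance between $\mathcal E^{\rm sep}$ and $\mathcal E^{\rm ban}$ tends to zero in each of the following cases:*

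*(a) $Z$ reveals $G$ and the agent is accuracy-minded.*

*(b) The agent has a unique optimal action at every belief.*

*(c) $\mathcal A$ is finite, the distribution of $(\Theta,W,Z)$ is fixed, and no two actions give the agent the same expected loss conditional on any nonempty set of latent profiles.*

Thus a designer with any continuous utility over group errors loses nothing in the limit by using only bans. Case (b) includes risk scores under squared loss. With a utilitarian agent, group errors are then expectations of polynomials in the belief, so Theorem 1(a) gives the rate $\varepsilon\sqrt{\mathcal I}$. Case (c) includes LLM's binary decisions when group identity is not observed. Its no-ties condition excludes finitely many hyperplanes of agent losses.

### 3.2 When Noise Does Better

The condition $\varepsilon^2\mathcal I\to0$ cannot be relaxed to boundedness. In this subsection there are two groups, $r$ and $b$. Types and actions are binary, $\ell$ is the misclassification loss, and an accuracy-minded agent observes $G$.

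**Theorem 2 (The Threshold Is Sharp).** *For every $\eta>0$ there is a constant $\Lambda$ such that, for all sufficiently small $\varepsilon$, some population with $\varepsilon$-weak inputs has $n\varepsilon^4\le\Lambda$, hence $\varepsilon^2\mathcal I\le\Lambda$, and the following properties:*

*(a) Every algorithm has $e_b\ge1/4$.*

*(b) Every ban implements $e_b-e_r=1/4$.*

*(c) Some separate regulation implements errors $e_r$ and $e_b$ that are both within $\eta$ of $1/4$.*

In the construction, the two groups' inputs are mirror images of each other, so any ban removes the same information from both. The regulation changes each 1 to a 0 with probability one half. This breaks the symmetry by a relative amount of order $\varepsilon$. An agent who needs about $\mathcal I$ nats to identify a profile can go from failure to success over a relative range of order $\mathcal I^{-1/2}$. The asymmetry therefore matters once $\varepsilon\sqrt{\mathcal I}$ is large.

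It also matters that weakness is defined through odds. It is not enough that each input carries little information on average.

*Example 3 (Rare Flags).* Let $Y$ be uniform on $\{0,1\}$ in each group. Given $Y=y$ and the group, the inputs are independent. Each equals 1 with probability $Ly/n$ in group $r$, and $(A+\gamma y\sqrt A)/n$ in group $b$, where $\gamma/2$ is the upper quartile of the standard normal distribution. Let $n\to\infty$, so that each input is almost always 0 and the number of flags is Poisson.

A ban that permits a fraction $q$ of the inputs gives $e_r=\frac12e^{-qL}$. In group $b$, the relative entropy between the two types' counts is at most $q\gamma^2$, so Pinsker's inequality gives $e_b\ge\frac12-\frac12\gamma\sqrt q$. For large $L$, every ban therefore has $e_r\approx0$ or $e_b\approx1/2$.

Now add false flags, changing each 0 to a 1 with probability $c/n$. As $c$ grows, $e_r$ rises continuously from $\frac12e^{-L}$ toward $\frac12$, so some $c$ gives $e_r=1/4$. Holding $c$ fixed, $e_b\to1/4$ as $A\to\infty$. Noise equalizes errors near $1/4$, while bans can equalize them only near $1/2$.

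## 4 Which Inputs to Ban

In this section $Y\in\{0,1\}$ and $G\in\{r,b\}$ have a fixed joint distribution with full support. We take $\Theta=(Y,G)$, so inputs are independent given type and group. Write $u_i(y,g)=\mathbb P(X_i=1\mid Y=y,G=g)$.

### 4.1 Group Identity Is Observed

Suppose $Z=G$ and the agent is accuracy-minded. Label the groups so that $e_r\le e_b$ when all inputs are permitted. Define the *strength* of input $i$ for group $g$ by
$$s_{g,i}=\frac{\big(u_i(1,g)-u_i(0,g)\big)^2}{\pi_i(1-\pi_i)}.$$
Order the inputs so that $s_{r,i}/s_{b,i}\in[0,\infty]$ is nondecreasing in $i$, with $0/0=0$. A *cutoff ban* permits $S_k=\{1,\dots,k\}$ for some $0\le k\le n$.

**Theorem 3 (Cutoff Bans).** *Fix the action set and the loss. For every $\eta>0$ there is an $\varepsilon>0$ with the following property. If the inputs are $\varepsilon$-weak, then for every separate regulation $T$ some cutoff ban satisfies*
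$$e_r(S_k)\le e_r(T)+\eta,\qquad e_b(S_k)\le e_b(T)+\eta,$$
$$|e_r(S_k)-e_b(S_k)|\le|e_r(T)-e_b(T)|+\eta.$$

Up to $\eta$, these are the three inequalities in LLM's dominance order. Once we know which group is better off without regulation, the ranking of inputs does not depend on the loss, the base rates or the designer's preferences.

*Example 4.* Let $Y$ be uniform in each group, with misclassification loss. There are two classes of identical weak inputs. The first class has total strength 4 for each group. The second has total strength 12 for group $r$ and 1 for group $b$. In the limit, a group with permitted strength $s$ has error $\mathbb P(N(0,1)>\sqrt s/2)$. Without regulation the errors are about $(0.02,0.13)$. The most accurate way to close the gap by separate regulation is to ban the whole second class, which gives about $(0.16,0.16)$.

The banned inputs in this example are informative for the worse-off group, and group identity is observed. A designer in LLM's model would keep them and add noise only for group $r$, reaching $(0.13,0.13)$. The difference between the two outcomes is a cost of regulating inputs separately. No choice of separate channels can recover it.

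### 4.2 Group Identity Is Not Observed

Now let $Z$ be constant, and consider inputs that are biased in the sense of being systematically higher for one group:
$$u_i(y,g)=u_i(0,b)+\sqrt{\pi_i(1-\pi_i)}\,\big(\lambda_iy+\beta_i\mathbf 1\{g=r\}\big),\qquad\lambda_i\ne0.$$
Call $\lambda_i$ the *validity* of input $i$ and $\beta_i$ its *bias*. Order the inputs by $\beta_i/\lambda_i$.

**Proposition 1.** *For every $\eta>0$ there is an $\varepsilon>0$ with the following property. If the inputs are $\varepsilon$-weak, then every separate regulation is within distance $\eta$, in the metric $d$, of a ban on at most two intervals of consecutive inputs.*

A designer therefore needs to screen inputs only on the ratio of bias to validity. Unlike in Theorem 3, we do not claim that a single cutoff suffices.

## 5 Extensions

**Inputs that cause the type.** Definition 2 treats inputs as measurements of a latent profile. In other applications the type depends on the inputs, as in a logistic model with small coefficients. We can drop the latent structure at the price of a bound that depends on $n$.

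**Proposition 2.** *Suppose only that, for each $i$ and $x$, the probability $\mathbb P(X_i=x\mid W,Z,X_{-i})$ varies by at most a factor $1+\varepsilon$. Then Theorem 1 holds with $\varepsilon\sqrt{\mathcal I}$ replaced by $n\varepsilon^3+\sqrt n\,\varepsilon^2$.*

**Strong proxies for an observed group.** Suppose $Z$ reveals $G$, and the inputs are weak within each group but have very different frequencies across groups. Applying Theorem 1 within each group replicates any separate regulation by one ban per group. The lists can differ, because retention rates depend on frequencies. A noise rule that never mentions group identity can therefore act as a group-specific ban.

**Inputs with more than two values.** The proof of Theorem 1 uses binary inputs only to ensure that the distributions $\mathbb P(X_i=\cdot\mid\theta)$ lie on a line. It applies to any weak finite-valued inputs with this property, with $q_i$ defined as the fraction of Fisher information along the line that the channel retains. Some restriction is needed, since one many-valued input could bundle several binary ones.

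**Other agent preferences.** Suppose $d(T,S)\le\eta$. Under the ban, the agent can draw the coupled belief $\mu^T$ and then act as any given algorithm for $T$ acts at that belief. This reproduces the joint distribution of $(a,W)$ to within $\eta$ in $\ell_1$, and the argument is symmetric. Now take any agent whose objective is Lipschitz in this joint distribution, including one who values fairness. His optimal outcome under $T$ is within $O(\eta)$ of an $O(\eta)$-optimal outcome under the ban.

**Correlated noise.** Independence across channels is essential. If the channels share randomness that is hidden from the agent, they can disclose any function of $X$ and nothing else (Feige, Kilian and Naor, 1994).

## A Proofs for Results in Main Text

### A.1 Preliminaries

Let $u_i=\mathbb P(X_i=1\mid\Theta)$, and let $U_i\subset(0,1)$ be the smallest interval containing its values. Note that $\pi_i\in U_i$. For a channel $K$ and $u\in U_i$, define
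$$Q^u=uK(\cdot\mid1)+(1-u)K(\cdot\mid0),\qquad D=K(\cdot\mid1)-K(\cdot\mid0),\qquad J_K(u)=\sum_t\frac{D(t)^2}{Q^u(t)},$$
omitting outputs that never occur. Weakness gives $Q^u\le(1+\varepsilon)Q^v$ for all $u,v\in U_i$. Hence $J_K(u)\le(1+\varepsilon)J_K(v)$, and
$$\frac{(u-v)^2J_K(v)}{2(1+\varepsilon)}\le \mathrm{KL}(Q^u\|Q^v)\le(u-v)^2J_K(v)\le\varepsilon^2.\tag{A.1}$$
Here $(u-v)^2J_K(v)$ is the $\chi^2$ divergence. The first inequality holds because $x\log x$ has second derivative at least $1/(1+\varepsilon)$ on $(0,1+\varepsilon]$.

For any separate regulation and $i\notin B$, conditional independence gives $I(\Theta;T_i\mid Z,T_B)=H(T_i\mid Z,T_B)-H(T_i\mid\Theta)$. This is nonincreasing in $B$. By the chain rule, every set $A$ of inputs satisfies
$$\sum_{i\in A}I(\Theta;T_i\mid Z,T_{A\setminus i})\le I(\Theta;T_A\mid Z)\le\mathcal I.\tag{A.2}$$

For finite-valued data $R$, write $\Phi(R)=\mathbb E\varphi(\mathbb P(W=\cdot\mid R))$. We use $|\cdot|$ for the Euclidean norm.

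**Lemma A.1.** *If the distributions of $(W,R)$ and $(W,R')$ are at $\ell_1$ distance $\tau$, then $|\Phi(R)-\Phi(R')|\le3\|\varphi\|\tau$.*

*Proof.* For $x\in\mathbb R^m_+$ let $\hat\varphi(x)=\|x\|_1\varphi(x/\|x\|_1)$, with $\hat\varphi(0)=0$. Then $\Phi(R)=\sum_\rho\hat\varphi(\mathbb P(W=\cdot,R=\rho))$. Since
$$\|x\|_1\left\|\frac{x}{\|x\|_1}-\frac{x'}{\|x'\|_1}\right\|_1\le2\|x-x'\|_1,$$
the function $\hat\varphi$ is $3\|\varphi\|$-Lipschitz in $\ell_1$. Sum over $\rho$. □

**Lemma A.2.** *Fix a realization of $R$, with belief $\mu$. Suppose a further signal has distribution $Q^{v_w}$ given this realization and $W=w$, where $v_w\in U_i$. Let $\bar v=\sum_w\mu_wv_w$ and $h_w=\mu_w(v_w-\bar v)$. Then the updated belief is $\mu+\xi h$, where*
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=J_K(\bar v),\qquad\|\xi h\|_1\le\varepsilon.$$
*If the third directional derivatives of $\varphi$ are bounded by 1, then*
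$$\Big|\mathbb E\varphi(\mu+\xi h)-\varphi(\mu)-\tfrac12J_K(\bar v)\,\varphi''(\mu)[h,h]\Big|\le\tfrac{\varepsilon}{6}J_K(\bar v)|h|^2.\tag{A.3}$$

*Proof.* After output $t$, the probability of $w$ is $\mu_wQ^{v_w}(t)/Q^{\bar v}(t)=\mu_w+\xi h_w$, where $\xi=D(t)/Q^{\bar v}(t)$. The moments follow because $t$ has distribution $Q^{\bar v}$. Weakness gives $|\xi h_w|\le\varepsilon\mu_w$. Taylor's theorem and $|\xi h|^3\le\varepsilon|\xi h|^2$ give (A.3). □

### A.2 Proof of Theorem 1

Normalize $\|\varphi\|\le1$. Let $K_i'$ be the channel that reveals $X_i$ with probability $q_i$ and otherwise outputs an erasure symbol. Let $T'$ be the corresponding regulation. Bayes' rule gives
$$\mathbb E[X_i\mid T_i=t]-\pi_i=\pi_i(1-\pi_i)\,D(t)/Q^{\pi_i}(t),$$
so $q_i=\pi_i(1-\pi_i)J_{K_i}(\pi_i)$. Also $J_{K_i'}(u)=q_i/(u(1-u))$. Therefore
$$J_{K_i}(\pi_i)=J_{K_i'}(\pi_i)=:J_i.$$

The main step replaces a whole block of channels.

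**Lemma A.3.** *Let $B$ be a set of inputs, and let $R_0$ consist of $Z$ and separate garblings of the inputs outside $B$. Put $\Gamma=\sum_{i\in B}J_i\,\mathbb E\operatorname{Var}(u_i\mid R_0)$. Then*
$$|\Phi(R_0,T_B)-\Phi(R_0,T_B')|\le90\,\varepsilon\sqrt\Gamma.$$

*Proof.* Write $\varphi$ as the difference of $\varphi(\mu)+|\mu|^2$ and $|\mu|^2$. Each of these functions has norm at most 3, third directional derivatives bounded by 1, and second derivative at least $|h|^2$ in every direction $h$. It suffices to prove the bound with constant 45 for a function $\varphi$ having these three properties.

Let $\delta=3\varepsilon\le1$ and $c_i=\mathbb E[u_i\mid R_0]$. For $i\in B$, define a weakened signal $\tilde T_i$ with distribution $Q^{(1-\delta)u_i+\delta c_i}$, using the channel $K_i$. Take these signals to be independent of each other and of $T'_B$, given $(\Theta,R_0)$.

*Weakening changes little.* By the chain rule and (A.1), the relative entropy of $(\Theta,R_0,\tilde T_B)$ with respect to $(\Theta,R_0,T_B)$ is at most
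$$\sum_{i\in B}\mathbb E\big[\delta^2(u_i-c_i)^2J_{K_i}(u_i)\big]\le(1+\varepsilon)\delta^2\Gamma\le12\varepsilon^2\Gamma.$$
By Pinsker's inequality the $\ell_1$ distance is at most $5\varepsilon\sqrt\Gamma$. Lemma A.1 gives
$$\Phi(R_0,T_B)\le\Phi(R_0,\tilde T_B)+45\varepsilon\sqrt\Gamma.\tag{A.4}$$

*The weakened signals are dominated.* Replace $\tilde T_i$ by $T_i'$, one index at a time. At step $i$, let $R$ consist of $R_0$ and the current signals for $B\setminus i$. Fix a realization of $R$, with belief $\mu$.

Lemma A.2 applies to $T_i'$ with $v_w=\mathbb E[u_i\mid W=w,R]$. Let $h$ be the resulting direction, and let $\Psi=\varphi''(\mu)[h,h]\ge|h|^2$. By (A.3), observing $T_i'$ raises the expectation of $\varphi$ by at least
$$\frac12\cdot\frac{1-\varepsilon}{1+\varepsilon}\,J_i\Psi.$$
Since $c_i$ is determined by $R$, Lemma A.2 applies to $\tilde T_i$ with $(1-\delta)v_w+\delta c_i\in U_i$ in place of $v_w$. The direction is then $(1-\delta)h$. So observing $\tilde T_i$ raises the expectation of $\varphi$ by at most
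$$\frac12(1-\delta)^2(1+\varepsilon)^2J_i\Psi.$$
The second amount does not exceed the first, because $(1-3\varepsilon)(1+\varepsilon)^3\le1$ and $0\le1-3\varepsilon\le1-\varepsilon$. Each replacement thus weakly raises $\Phi$, and
$$\Phi(R_0,\tilde T_B)\le\Phi(R_0,T_B').$$

Together with (A.4), this proves one of the two inequalities. The argument used only that $J_{K_i}(\pi_i)=J_{K_i'}(\pi_i)$, so exchanging $T$ and $T'$ proves the other. □

*Step 1: Replacing all channels.* We have $I(\Theta;T_i\mid R_0)=\mathbb E\,\mathrm{KL}(Q^{u_i}\|Q^{c_i})$. By (A.1) and $2(1+\varepsilon)^2\le4$,
$$\Gamma\le4\sum_{i\in B}I(\Theta;T_i\mid R_0).$$
The same holds with $T_i'$ in place of $T_i$.

Let $A$ be a uniformly random set of inputs and $B$ its complement. For each realization of $A$, apply Lemma A.3 twice. First pass from $(T_A,T_B)$ to $(T_A,T_B')$, with $R_0=(Z,T_A)$. Then pass to $(T_A',T_B')$, with $R_0=(Z,T_B')$. Call the two values of $\Gamma$ obtained $\Gamma_1$ and $\Gamma_2$.

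Given $A\setminus i$, input $i$ is equally likely to be in $A$ or outside it. Hence, by (A.2),
$$\mathbb E_A\Gamma_1\le4\,\mathbb E_A\sum_{i\notin A}I(\Theta;T_i\mid Z,T_A)=4\,\mathbb E_A\sum_{i\in A}I(\Theta;T_i\mid Z,T_{A\setminus i})\le4\mathcal I.$$
The same argument for $T'$ gives $\mathbb E_A\Gamma_2\le4\mathcal I$. Averaging over $A$ and using Jensen's inequality,
$$|\Phi(Z,T)-\Phi(Z,T')|\le360\,\varepsilon\sqrt{\mathcal I}.\tag{A.5}$$

*Step 2: Fixing the permitted set.* Let $F(S)=\Phi(Z,X_S)$. Under $T'$ the set of revealed inputs is observed and is independent of the individual. Therefore $\mathbb E_SF(S)=\Phi(Z,T')$.

Let $\Delta_i=F(S\cup i)-F(S\setminus i)$. Beliefs form a martingale, so a second-order Taylor bound gives
$$|\Delta_i|\le\tfrac12\,\mathbb E\|\mu^{S\cup i}-\mu^{S\setminus i}\|_1^2.$$
The right side is at most $\varepsilon^2/2$ by Lemma A.2. By Pinsker's inequality it is also at most $I(W;X_i\mid Z,X_{S\setminus i})\le I(\Theta;X_i\mid Z,X_{S\setminus i})$. The Efron–Stein (1981) inequality, followed by (A.2), gives
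$$\operatorname{Var}_SF\le\sum_iq_i(1-q_i)\,\mathbb E_S\Delta_i^2\le\frac{\varepsilon^2}{2}\,\mathbb E_S\sum_{i\in S}I(\Theta;X_i\mid Z,X_{S\setminus i})\le\frac{\varepsilon^2\mathcal I}{2}.$$
With (A.5), this proves part (a) with $C=361$.

*Step 3: All test functions at once.* Let $\kappa=\varepsilon\sqrt{\mathcal I}$. We may assume $0<\kappa\le1$, since $d\le2$ always and $d=0$ if $\mathcal I=0$. Fix a smooth probability density supported in the unit ball of $\mathbb R^m$, and let $k_\sigma$ be its rescaling to radius $\sigma\le1$.

Add independent noise with density $k_\sigma$ to each belief. This moves each belief distribution by at most $\sqrt m\,\sigma$ in Wasserstein distance. The smoothed distributions are supported in the ball of radius 2, where Wasserstein distance is at most a constant times total variation. Thus, with $C_m$ changing from line to line,
$$d(T,S)\le C_m\sigma+C_m\int_{|z|\le2}\left|\mathbb Ek_\sigma(z-\mu^T)-\mathbb Ek_\sigma(z-\mu^S)\right|dz.$$
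Since $\|k_\sigma(z-\cdot)\|\le C_m\sigma^{-m-3}$, part (a) gives $\mathbb E_S\,d(T,S)\le C_m(\sigma+\kappa\sigma^{-m-3})$. Take $\sigma=\kappa^{1/(m+4)}$. □

### A.3 Proof of Corollary 1

We first record the classical Gaussian limit. For a permitted set $S$, let
$$M_S(\theta,\theta')=\sum_{i\in S}\frac{(u_i(\theta)-u_i(\theta'))^2}{\pi_i(1-\pi_i)}.$$

**Lemma A.4.** *Fix the distribution of $(\Theta,W,Z)$. Take a sequence of populations and bans with $\varepsilon\to0$ and $M_S(\theta,\theta')\to M(\theta,\theta')\in[0,\infty]$ for all pairs. Condition on $\Theta=\theta_0$, and let $B$ be the set of profiles $\theta$ that have the same $Z$ as $\theta_0$ and satisfy $M(\theta,\theta_0)<\infty$. Then the posterior on $\Theta$ converges in distribution to the belief on $B$ proportional to*
$$\mathbb P(\theta)\exp\big(\langle v_\theta,\zeta\rangle-|v_\theta|^2/2\big).$$
*Here $\zeta$ is a standard Gaussian vector, $v_{\theta_0}=0$, and $|v_\theta-v_{\theta'}|^2=M(\theta,\theta')$.*

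*Proof.* Write the likelihood ratio of $\theta$ to $\theta_0$, given $X_S$, as $\prod_{i\in S}(1+\rho_i(\theta))$. Under $\theta_0$ the vectors $\rho_i$ are independent and have mean zero, and their coordinates are bounded by $\varepsilon$. Moreover,
$$\operatorname{Var}\sum_i\big(\rho_i(\theta)-\rho_i(\theta')\big)=(1+O(\varepsilon))M_S(\theta,\theta').$$
The log-likelihood ratio is $\sum_i\rho_i(\theta)-\frac12(1+O(\varepsilon))\sum_i\rho_i(\theta)^2$. If the first sum has variance $s^2$, the second has mean $s^2$ and variance at most $\varepsilon^2s^2$.

When $M(\theta,\theta_0)=\infty$, Chebyshev's inequality shows that the log-likelihood ratio tends to $-\infty$ in probability. For $\theta\in B$, the covariances of the first sums converge by polarization, and the Lindeberg central limit theorem gives the joint limit $\langle v_\theta,\zeta\rangle-|v_\theta|^2/2$. Apply Bayes' rule. □

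To prove the corollary, take any sequence of separate regulations $T$. Theorem 1 gives bans $S$ with $d(T,S)\to0$. It suffices to show that the errors implemented by $T$ and by $S$ differ by $o(1)$.

In case (a),
$$e_g=p_g^{-1}\,\mathbb E\min_a\sum_y\mu(y,g)\ell(a,y),$$
which is the expectation of a fixed Lipschitz function of the belief.

In case (b), the optimal action $a(\mu)$ is continuous by the maximum theorem. So $e_g$ is the expectation of the fixed, uniformly continuous function $p_g^{-1}\sum_y\mu(y,g)\ell(a(\mu),y)$.

In case (c), every subsequence has a further subsequence on which $M_S$ converges. Along it, $\mu^S$ and $\mu^T$ have the common limit described by Lemma A.4. Fix two actions, and let $c(\theta)$ be the difference between the agent's losses from them at $\theta$. In the limit he is indifferent exactly when
$$\sum_{\theta\in B}c(\theta)\mathbb P(\theta)\exp\big(\langle v_\theta,\zeta\rangle-|v_\theta|^2/2\big)=0.$$
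Group the terms with equal $v_\theta$. By the no-ties condition, this gives a combination of distinct exponentials with nonzero coefficients. It is a nonzero real-analytic function of $\zeta$, so it vanishes with probability zero. The optimal action is therefore unique and locally constant at almost every limiting belief. The errors under $T$ and under $S$ have the same limit, however ties are broken. □

### A.4 Proof of Theorem 2

*The population.* Let $n=\lfloor\Lambda\varepsilon^{-4}\rfloor$, and let $N$ be an even integer chosen below. Let $c$ be a random variable equal to $\varepsilon/6$ with probability $1/3$ and to $-\varepsilon/12$ with probability $2/3$. It has mean zero, and $\mathbb Ec^3$ is a positive multiple of $\varepsilon^3$.

The profile $\Theta$ has five independent components:

- a uniform group $G$;
- two fair bits $O$ and $Y_0$;
- an $N\times n$ array $(c_{k,i})$ of independent copies of $c$;
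- an index $\omega$, uniform on $\{1,\dots,N\}$.

Given $\Theta$, input $i$ equals 1 with probability $\frac12+c_{\omega,i}$ in group $r$, and $\frac12-c_{\omega,i}$ in group $b$. The inputs are $\varepsilon$-weak because $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. The type is the parity of $\omega$ if $O=1$, and is $Y_0$ otherwise. The covariate $Z$ contains $G$, $O$ and the array. In group $r$ it also contains $Y_0$.

Part (a) holds because $Y_0$ cannot be predicted in group $b$. Let $\rho_g$ be the least probability of error in guessing the parity of $\omega$ in group $g$. Under any separate regulation,
$$e_r=\tfrac12\rho_r,\qquad e_b=\tfrac14+\tfrac12\rho_b.$$
Under a ban, flipping every permitted input turns one group's guessing problem into the other's. So $\rho_r=\rho_b$, which proves (b).

*The regulation.* Let $T_i$ be $X_i$ multiplied by an independent fair bit. Given $\Theta$, it equals 1 with probability $\frac14\pm\frac12c_{\omega,i}$. Let $\iota_g$ be the mutual information between $c_{\omega,i}$ and $T_i$ in group $g$. Writing $H_2$ for binary entropy,
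$$\iota_b-\iota_r=\mathbb E\big[H_2(\tfrac14+\tfrac c2)-H_2(\tfrac14-\tfrac c2)\big]=\tfrac1{24}H_2'''(\tfrac14)\,\mathbb Ec^3+O(\varepsilon^5).$$
Since $H_2'''(1/4)>0$, this is at least $\gamma_0\varepsilon^3$ for an absolute constant $\gamma_0>0$ and all small $\varepsilon$. Set $\Delta=n(\iota_b-\iota_r)/4$, which tends to infinity as $\varepsilon\to0$. Choose $N$ so that $\log N$ is within 1 of $n\iota_r+2\Delta=n\iota_b-2\Delta$.

Fix a group $g$. Let $Q$ be the distribution of $n$ independent Bernoulli$(1/4)$ variables, and let $L_k(t)$ be the likelihood of $t$ under row $k$ of the array, divided by $Q(t)$. For each fixed $t$, the variables $L_k(t)$ are independent with mean 1. At the true index, $\log L_\omega(T)$ is a sum of $n$ independent terms, each with mean $\iota_g$ and absolute value at most $\varepsilon$. By Chebyshev's inequality, for small $\varepsilon$,
$$\mathbb P\big(|\log L_\omega(T)-n\iota_g|>\Delta\big)\le\frac{n\varepsilon^2}{\Delta^2}\le\frac{32}{\gamma_0^2\Lambda}=:p^*.$$

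*In group $b$ the index is learned.* Guess any $k$ with $\log L_k(T)\ge n\iota_b-\Delta$. The true index fails this test with probability at most $p^*$. Every other row is independent of $T$, so by Markov's inequality it passes with probability at most $e^{\Delta-n\iota_b}$. Hence $\rho_b\le p^*+e^{1-\Delta}$.

*In group $r$ the parity is hidden.* Given the array and the parity, the density of $T$ with respect to $Q$ is the average $\bar L$ of the $N/2$ likelihood ratios of that parity. Draw $t$ from $Q$, independently of the array. Split each $L_k(t)$ according to whether it exceeds $L^*=e^{n\iota_r+\Delta}$.

By a change of measure, $\mathbb E[L_k\mathbf 1\{L_k>L^*\}]=\mathbb P(L_\omega(T)>L^*)\le p^*$. Also $\mathbb E[L_k^2\mathbf 1\{L_k\le L^*\}]\le L^*$. Center both parts conditionally on $t$, and use independence across rows for the second part. This gives
$$\mathbb E|\bar L-1|\le2p^*+\sqrt{2L^*/N}\le2p^*+\sqrt{2e^{1-\Delta}}.$$
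The same quantity bounds the expected total variation distance between the distributions of $T$ under the two parities. Hence $\frac12\ge\rho_r\ge\frac12-p^*-\frac12\sqrt{2e^{1-\Delta}}$.

Choosing $\Lambda$ large and then $\varepsilon$ small proves (c). □

### A.5 Proof of Theorem 3

Let $s_g(S)=\sum_{i\in S}s_{g,i}=M_S((1,g),(0,g))$. Let $V_g(s)$ be the least error attainable in group $g$ from the signal $\sqrt s\,Y+N(0,1)$, and let $V_g(\infty)$ be the least error when $Y$ is known. The function $V_g$ is continuous and nonincreasing on $[0,\infty]$. Applying Lemma A.4 along subsequences gives
$$e_g(S)=V_g(s_g(S))+o(1)\tag{A.6}$$
as $\varepsilon\to0$, uniformly over $n$, the inputs and $S$. Since $\mathcal I\le\log2$, Corollary 1(a) lets us assume that $T$ is a ban $S$.

For $x\in[0,n]$, let $s_g(x)$ be the linear interpolation of the values $s_g(S_k)$. Put $E_g(x)=V_g(s_g(x))$, which is continuous and nonincreasing. Let $x_0$ be the largest $x$ with $s_r(x)=s_r(S)$. Taking inputs in increasing order of $s_{r,i}/s_{b,i}$ maximizes total strength for $b$ subject to a given total strength for $r$. Hence $s_b(x_0)\ge s_b(S)$, and so
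$$E_r(x_0)=V_r(s_r(S)),\qquad E_b(x_0)\le V_b(s_b(S)).$$

If $E_b(x_0)\ge E_r(x_0)$, take $x=x_0$. Both errors and their gap are then at most those of $S$, up to $o(1)$.

Suppose instead that $E_b(x_0)<E_r(x_0)$. By (A.6) and the labeling of the groups, $E_b(n)-E_r(n)\ge-o(1)$. By continuity, some $x\in[x_0,n]$ has $|E_b(x)-E_r(x)|=o(1)$. Neither error is larger at $x$ than at $x_0$, so the same conclusion holds.

Finally let $k=\lfloor x\rfloor$. Each strength is at most $(1+\varepsilon)\varepsilon^2$ by (A.1), and $V_g$ is uniformly continuous on $[0,\infty)$. By (A.6), $e_g(S_k)=E_g(x)+o(1)$. □

### A.6 Proof of Proposition 1

By Theorem 1 we may start from a ban $S$. Let $t_i=\beta_i/\lambda_i$. Each $M_S(\theta,\theta')$ is a fixed linear combination of the three sums $\sum_{i\in S}\lambda_i^2t_i^j$, for $j=0,1,2$. We use a standard argument from the Markov moment problem (Karlin and Studden, 1966).

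Among $x\in[0,1]^n$ with $\sum_ix_i\lambda_i^2t_i^j=\sum_{i\in S}\lambda_i^2t_i^j$ for $j=0,1,2$, minimize $\sum_ix_i\lambda_i^2t_i^3$. By linear programming duality there is a monic cubic $P$ such that the solution has $x_i=1$ when $P(t_i)<0$, and $x_i=0$ when $P(t_i)>0$. Permit the former inputs and ban the latter.

It remains to treat the inputs whose $t_i$ is a root of $P$. The vectors $(\lambda_i,\beta_i)$ at a given root are parallel and have length $O(\varepsilon)$. We can therefore match their contribution to all three sums, to within $O(\varepsilon^2)$, by banning either an initial or a final segment of them. Use a final segment where $P$ changes sign from negative to positive, and an initial segment at any other root. Because $P$ is a monic cubic, the banned inputs form at most two intervals.

The resulting permitted set $S'$ has $M_{S'}=M_S+O(\varepsilon^2)$. By Lemma A.4, the two belief distributions have the same limit along every subsequence on which $M_S$ converges. Hence $d(S,S')\to0$, uniformly as $\varepsilon\to0$. □

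### A.7 Proof of Proposition 2

Redefine $u_i=\mathbb P(X_i=1\mid W,Z,X_{-i})$, and normalize $\|\varphi\|\le1$. Lemma A.2 still applies, with $v_w=\mathbb E[u_i\mid W=w,R]$, whenever $R$ consists of $Z$ and separate garblings of the other inputs.

Replace $T_i$ by $T_i'$ one index at a time. The two signals have the same direction $h$, and their values of $J_K(\bar v)$ agree up to a factor $(1+\varepsilon)^2$. For each of them, $J_K(\bar v)|h|^2=\mathbb E|\xi h|^2\le\varepsilon^2$. By (A.3), each replacement changes $\Phi$ by $O(\varepsilon^3)$. This gives (A.5) with $O(n\varepsilon^3)$ on the right.

In Step 2 of the proof of Theorem 1, the bound $|\Delta_i|\le\varepsilon^2/2$ gives $\operatorname{Var}_SF\le n\varepsilon^4$. Step 3 is unchanged. □
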